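# Weak Score-Driven Factors with Tail Index between Two and Four: Sharp Thresholds for Estimating Loadings and Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an approximate factor model for $N$ series observed at $T$ dates, with $\log N\asymp\log T$. The factors are independent and of comparable strength $\mu$, which may tend to zero. They have score-driven variances, symmetric innovations and tail index $\kappa\in(2,4)$. The idiosyncratic components are sub-Gaussian, with unknown weak cross-sectional and serial dependence. For $T\ge N$, a polynomial-time estimator recovers the loading space consistently when $\mu\gg (N/T)^{2/\kappa}\{\log(eT/N)\}^{1-2/\kappa}$. When $T\gg N$, this level lies below the spectral threshold $\sqrt{N/T}$. With one factor and Gaussian white noise the condition is also necessary. In that case we find the exact order of the best attainable accuracy for all weaker factors with $\mu\gg\sqrt{N\log T}\,T^{-2/\kappa}$: the usual phase transition is replaced by a power law. This last level is the sharp threshold for consistent estimation of the parameters of a single GARCH(1,1) factor whose innovations have a finite fourth moment.

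## 1 Introduction

We determine how weak a conditionally heteroskedastic factor can be before its loadings, or its dynamic parameters, can no longer be estimated from a large panel. The factors follow score-driven variance recursions, such as GARCH, and have tail index $\kappa\in(2,4)$. Their variance is therefore finite and their fourth moment infinite. Estimated tail indices of stock returns are typically near three (Gabaix et al., 2003).

Measure strength by $\mu$, the smallest nonzero eigenvalue of the covariance matrix of the common component. Barigozzi and D'Innocenzo (2026) estimate score-driven factor models by Principal Components (PCs) followed by quasi maximum likelihood. They take $\mu\asymp N$, and their theory needs a finite fourth moment of the factors. PCs tolerate weaker factors only up to a point. With Gaussian white noise and $N$ proportional to $T$, the leading sample eigenvector is asymptotically orthogonal to the loadings when $\mu<\sqrt{N/T}$ (Baik et al., 2005; Paul, 2007; Benaych-Georges and Nadakuditi, 2012; Onatski, 2012). With correlated idiosyncratic components, consistency of PCs generally requires $\mu\to\infty$.

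We show that an infinite fourth moment removes this barrier. The $k$ most extreme dates carry a signal of order $\mu k^{1-2/\kappa}T^{2/\kappa}$. The noise in a selected $k\times k$ block of the matrix of inner products between dates has order $\sqrt{Nk\log(eT/k)}$. When $\kappa<4$, the ratio of the two is best for small $k$, whereas PCs use $k=T$. Our estimator starts from the most extreme dates and repeatedly uses the current dates to find twice as many.

Three quantities describe the results. With $s=\min\{1,\mu^2T/N\}$, let
$$
J=\frac{\mu T}{N}\left(\frac{s}{\log(e/s)}\right)^{\frac{\kappa-2}{4-\kappa}},\qquad 
\mu_D=\frac{\sqrt{N\log T}}{T^{2/\kappa}},
$$
$$
\mu_L=\begin{cases}(N/T)^{2/\kappa}\{\log(eT/N)\}^{1-2/\kappa},&T\ge N,\\ N/T,&T<N.\end{cases}
$$
We assume $\log N\asymp\log T$, so that $\mu_D=o(\mu_L)$.

Our first result concerns a fixed number of independent factors of comparable strength, observed with sub-Gaussian noise of unknown weak dependence. If $\mu\gg\mu_D$, our estimator attains a squared cosine of order at least $\min\{1,J\}$ with the loading space. It is consistent if $\mu\gg\mu_L$. It runs in polynomial time and uses neither $\mu$ nor $\kappa$.

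Our second result is a matching lower bound, including the logarithms. It holds for one factor and Gaussian white noise, for every factor process in our class, even when the law of that process is known. The term $\mu T/N$ in $J$ is the accuracy available when the factor is observed, and the other term is the cost of not observing it. As $\kappa\uparrow4$, that term tends to the familiar step at $\mu=\sqrt{N/T}$.

Our third result concerns a single GARCH(1,1) factor whose innovations have a finite fourth moment. Its parameters can be estimated consistently if $\mu\gg\mu_D$, and cannot if $\mu\ll\mu_D$. There is thus a polynomially wide range of strengths in which the dynamics can be learned although the loadings cannot.

Finally, for one weak factor with evenly spread loadings, we extend the first result to i.i.d. symmetric idiosyncratic components with no moments.

**Related literature.** Bai and Ng (2023) and Fan et al. (2024) develop PC theory for weak factors above the spectral threshold. Zhu (2019) proves impossibility results for common components with bounded entries. Heavy tails are usually treated as an obstacle, to be handled by robust estimation (He et al., 2022; Cen et al., 2026). In fixed dimension, heteroskedasticity is known to help identification (Sentana and Fiorentini, 2001). Miolane (2017) gives a variational formula for the optimal error in rank-one models with i.i.d. entries, Gaussian white noise, fixed strength and proportional dimensions. That formula does not cover dependent factors or vanishing strength, and it does not provide an efficient estimator.

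The closest work on the algorithmic side is in sparse PC analysis, with the roles of dates and series exchanged. Our iteration adapts the truncated power method of Yuan and Zhang (2013). The idea of growing the support according to the accumulated signal energy appears in Xu et al. (2025). Their bound for power-law profiles changes regime at the exponent corresponding to $\kappa=4$. They recover a single sparse spike in Gaussian white noise. Our factor path is not sparse: its variance comes mostly from ordinary dates. The iteration must be stopped at a data-dependent size, and the target is the other singular space. Our lower bounds use the conditional second moment method (Banks et al., 2018; Perry et al., 2018), with a new exponential moment bound that accounts for volatility clustering. To our knowledge, the rate $J$ and the two estimation thresholds are new.

Section 2 presents the model and Section 3 the estimators. Section 4 states the assumptions and main results. Section 5 treats heavy-tailed idiosyncratic components. Proofs and auxiliary lemmas are in the Appendix.

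**Basic notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For $v\in\mathbb R^T$, $\|v\|_{(k)}$ is the Euclidean norm of its $k$ largest entries in absolute value. For a set of dates $S$, $X_S$ contains the corresponding rows of $X$, $G_{\cdot S}$ the corresponding columns of $G$, and $G_{SS}$ is the principal submatrix. Positive constants $c,C$ may change between lines and never depend on $N,T,\mu$. Limits are taken as $N,T\to\infty$, and the loadings may vary with $N$ and $T$.

## 2 Model

We observe
$$
x_t=\Lambda F_t+e_t\in\mathbb R^N,\qquad t=1,\dots,T, \tag{1}
$$
or $X=F\Lambda^\top+E$ in matrix form, where $X$ is $T\times N$. The number $r$ of factors is fixed and known, and $\mu>0$ is the smallest eigenvalue of $\Lambda^\top\Lambda$. Each factor, also written $F_t$ when only one is under discussion, is the stationary solution of
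$$
F_t=\sigma_tz_t,\qquad \sigma_{t+1}^2=1-\phi+A(z_t)\sigma_t^2,\qquad \phi=\mathbb E A(z_t)<1. \tag{2}
$$
The innovations $z_t$ are i.i.d. with mean zero and unit variance, so that $\mathbb EF_t^2=1$. We let $\mathcal F_t$ be the sigma-field generated by the innovations up to $t$. The scalar versions of both variance models of Barigozzi and D'Innocenzo (2026) have this form, with $\phi=\alpha+\beta$.

*Gaussian updates.* Here $A(z)=\beta+\alpha z^2$, which gives GARCH(1,1). We do not require Gaussian innovations.

*Student's t updates.* Here $z_t$ is standardized $t_\nu$ and $A(z)=\beta+\alpha(\nu+1)z^2/(\nu-2+z^2)$.

We measure the accuracy of an estimated loading space by its largest principal angle $\Theta$ with the column space of $\Lambda$. This angle is unaffected by invertible transformations of the factors.

## 3 Estimation

Let $\widehat\gamma(h)=(T-h)^{-1}\sum_{t\le T-h}x_t^\top x_{t+h}$ for $0\le h\le(\log T)^2$, and $\widehat\gamma(h)=0$ for larger $h$. Both estimators use the $T\times T$ matrix
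$$
G=XX^\top-\widehat\Gamma,\qquad \widehat\Gamma_{tt'}=\widehat\gamma(|t-t'|).
$$

**Loadings.** Put $\ell_k=k\log(eT/k)$, which increases on $[1,T]$. Let $\mathcal K$ be the set of $k\in\{1,2,4,\dots\}$ with $k\le T$ and $\ell_k\le N$.

We first define a selection rule. Given a subspace $\mathcal V\subset\mathbb R^T$ of dimension at most $r$, take a $1/2$-net of its unit sphere in the norm $\|\cdot\|_{(k)}$, with at most $9^r$ points. Collect the positions of the $k$ largest absolute entries of each net point. Call the union $\mathrm{Sel}_k(\mathcal V)$, adding dates if needed so that it has at least $r$ elements. By the triangle inequality, $S=\mathrm{Sel}_k(\mathcal V)$ satisfies
$$
|S|\le9^rk,\qquad \|v_S\|\ge\tfrac12\|v\|_{(k)}\quad\text{for all }v\in\mathcal V. \tag{3}
$$
For $r=1$ the rule simply picks the $k$ largest entries. The estimator has three steps.

1. Let $S_1$ be a set of $r$ dates that maximizes the smallest eigenvalue of $G_{SS}$.
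2. Given $S_k$, let $P_k$ contain $r$ leading orthonormal eigenvectors of $G_{S_kS_k}$, and let $d_k$ be its $r$-th largest eigenvalue. If $2k\in\mathcal K$, obtain $S_{2k}$ by applying $\mathrm{Sel}_{2k}$ to the column space of $G_{\cdot S_k}P_k$, and repeat.
3. Call $k$ admissible if $d_k\ge C_0\sqrt{N\ell_k}$, where $C_0$ is a tuning constant. Let $\hat k$ be an admissible value with the largest $d_k$, or $\hat k=1$ if there is none. Return the column space of $X_{S_{\hat k}}^\top P_{\hat k}$.

**Remark 1.** The procedure takes polynomial time for fixed $r$. Since $T^{-1/2}\|v\|\le\|v\|_{(k)}\le\|v\|$, a normalized Euclidean grid with $O(T^{r/2})$ points gives a $1/4$-net. A maximal $1/4$-separated subset of that net is a $1/2$-net, and comparing volumes shows that it has at most $9^r$ points.

**Score-driven model parameters.** Consider one factor with Gaussian updates and $\theta_0=(\alpha,\beta)$. Let $f_t=\max(G_{tt},0)^{1/2}$, with $f_t=0$ for $t\le0$, and let $f_*=\max_tf_t$. Let $\hat\tau$ be the largest integer power of two not exceeding
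$$
\max\{f_*^{1/2}(N\log T)^{1/8},\ f_*T^{-1/8}\}.
$$
Fix $0<\bar b<\rho<1$. For $\theta=(a,b)\in[0,1]\times[0,\bar b]$ define
$$
h_t(\theta)=a\sum_{j\ge1}b^{j-1}f_{t-j}^2,\qquad H_t=\sum_{j\ge1}\rho^{j-1}f_{t-j}^2,\qquad \omega_t=\min\{1,(f_{t-3}/\hat\tau-1)_+\}.
$$
The estimator $\hat\theta$ minimizes
$$
\mathcal C(\theta)=\sum_{t\le T:\ \omega_t>0}\omega_t\left(\frac{f_t^2-h_t(\theta)}{H_t}\right)^2. \tag{4}
$$
This is a self-weighted criterion in the spirit of Ling (2007), restricted to episodes of extreme volatility. The intercept is negligible in those episodes.

## 4 Asymptotic theory

### 4.1 Asymptotic properties of the estimated loadings

**Assumption 1.** (i) The $r$ factors are independent processes satisfying (2), with laws that do not depend on $N,T$. For each factor, $z_t$ is symmetric and $A$ is nonnegative and even. (ii) The $j$-th factor has an index $\kappa_j\in(2,4)$ such that, for all $x\ge1$,
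$$
\mathbb P(|F_t|>x)\ge cx^{-\kappa_j},\qquad \mathbb P(F_t^2+\sigma_{t+1}^2>x^2)\le Cx^{-\kappa_j}.
$$
We set $\kappa=\max_j\kappa_j$.

Part (ii) holds for both updates of Section 2, with $\alpha>0$ and $\beta\ge0$, if $z_t$ has a density, $\mathbb Ez_t^4<\infty$ and $\mathbb EA(z_t)<1<\mathbb EA(z_t)^2$. Indeed, $\mathbb EA(z_t)^{\kappa/2}=1$ then has a root $\kappa\in(2,4)$. The theorem of Kesten (1973) and Goldie (1991) gives $\mathbb P(\sigma_t>x)\sim cx^{-\kappa}$, and the lemma of Breiman (1965) gives the same order for $|F_t|$. An example is GARCH with Gaussian innovations, $\alpha=0.1$ and $\beta=0.895$.

**Assumption 2.** There are constants $K<\infty$ and $\varrho\in(0,1)$ such that: (i) $\mathrm{vec}(E)=\Xi\eta$, where $\Xi$ is deterministic, $\|\Xi\|\le K$, and $\eta$ has independent centered entries with sub-Gaussian norms at most $K$; (ii) $\gamma(h)=\mathbb E[e_t^\top e_{t+h}]$ does not depend on $t$, and $|\gamma(h)|\le KN\varrho^h$ for $h\ge0$.

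**Assumption 3.** $\log N\asymp\log T$, and $\|\Lambda\|^2\le\mu\sqrt T$.

Assumption 2 covers stationary Gaussian components whose autocovariances satisfy the summability conditions of Barigozzi and D'Innocenzo (2026). The matrix $\Xi$ is unknown, and the noise may depend on the factors. The idiosyncratic covariance matrix may have spikes far larger than $\mu$, in which case second moments cannot identify the loadings.

We first give a deterministic result. Let $U$ be an orthonormal basis of the loading space. Define $Y=XU$, $Z=X-YU^\top$, $W=G-YY^\top$, and
$$
m_k=\min_{\|v\|=1}\|Yv\|_{(k)},\qquad w_k=\max_{|S|\le3\cdot9^rk}\|W_{SS}\|.
$$

**Proposition 1.** *Let $k\in\mathcal K$.*

*(a) If $m_1>0$ and $w_j\le m_j^2/(100r)$ for all $j\in\mathcal K$ with $j\le k$, then $d_k\ge m_k^2/(20r)$.*

*(b) If $d_k>0$ and $w_k\le d_k/2$, the column space of $X_{S_k}^\top P_k$ has dimension $r$ and satisfies $\tan^2\Theta\le2\|Z_{S_k}\|^2/d_k$.*

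The constant in part (a) does not deteriorate with the number of iterations. This allows us to obtain the exact logarithmic terms below.

**Theorem 1.** *Under Assumptions 1–3, let $C_0$ be fixed and larger than a constant depending only on $K$ and $r$. If $\mu/\mu_D\to\infty$, the estimator of Section 3 satisfies*
$$
\tan^2\Theta=O_{\mathbb P}\left(\frac1J+\frac{\mu_L}{\mu}\right).
$$
*In particular, $\tan^2\Theta=O_{\mathbb P}(1/J)$ if $\mu=O(\mu_L)$, and $\Theta\to0$ in probability if $\mu/\mu_L\to\infty$.*

**Remark 2.** Take $\kappa=3$. If $T=N^2$, the estimator is consistent for $\mu\gg N^{-2/3}(\log N)^{1/3}$, while the spectral threshold is $N^{-1/2}$. If $T=N$ and $\mu\in(0,1)$ is fixed, its squared cosine is at least of order $\mu^3/\log(e/\mu)$. That of the leading PC tends to zero even in Gaussian white noise.

### 4.2 Lower bounds

**Assumption 4.** There is one factor and $\Lambda=\sqrt\mu\,u$, with $u$ uniform on the unit sphere. The $e_{it}$ are i.i.d. standard Gaussian. The factor process, $u$ and $E$ are independent.

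A lower bound for random $u$ implies one for the least favorable deterministic $u$. The estimators below may use $\mu$ and the law of the factor, and their running time is unrestricted.

**Theorem 2.** *Under Assumptions 1, 3 and 4:*

*(a) Every estimator satisfies $\cos^2\Theta=O_{\mathbb P}(J+N^{-1/2})$.*

*(b) If $\mu=O(\mu_L)$, every estimator satisfies $1/\sin^2\Theta=O_{\mathbb P}(1)$.*

*(c) If $\mu=o(\mu_D)$, the total variation distance between the laws of $X$ and $E$ tends to zero.*

By Lemma 1, $J\gg N^{-1/2}$ when $\mu\ge\mu_D$. Theorems 1 and 2 therefore match in this model. The loadings can be estimated consistently if and only if $\mu/\mu_L\to\infty$. For $\mu_D\ll\mu=O(\mu_L)$, the best attainable $\tan^2\Theta$ has exact order $1/J$. We do not claim that the speed $\mu_L/\mu$ is optimal inside the region of consistency.

**Remark 3.** The infinite fourth moment is essential. Replace Assumption 1(ii) by $\mathbb EF_t^4<\infty$, and suppose that $\limsup(\mu^2T/N)\,\mathbb EF_t^4<1$. Then every estimator has $\cos^2\Theta=O_{\mathbb P}(N^{-1/2})$, so a threshold of order $\sqrt{N/T}$ returns. We prove this after Theorem 2 in the Appendix.

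### 4.3 Consistency of the estimated score-driven parameters

**Assumption 5.** There is one factor, $A(z)=\beta+\alpha z^2$ with $\alpha>0$ and $0\le\beta\le\bar b$, and $\mathbb Ez_t^4<\infty$.

The moment condition concerns only the innovations, whose law is unknown.

**Theorem 3.** *(a) Under Assumptions 1–3 and 5, if $\mu/\mu_D\to\infty$, then $\hat\theta\to\theta_0$ in probability.*

*(b) Under Assumptions 1 and 3–5, let $\mu=o(\mu_D)$. Let $\theta_1\ne\theta_0$ be a parameter value whose process satisfies Assumption 1 with index in $[\kappa,4)$. Then no estimator is consistent at both $\theta_0$ and $\theta_1$.*

For $\kappa=3$ and $T=N$, the threshold is $N^{-1/6}\sqrt{\log N}$. The variance of the common component, summed over all series, may thus tend to zero while its dynamic parameters remain estimable. The theorem concerns consistency only and gives no limit distribution.

## 5 Heavy-tailed idiosyncratic components

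The results do not depend on the factor having heavier tails than the individual series. When the loadings are evenly spread, even an extreme value of a weak factor moves each series very little. A bounded transformation of the data then preserves the signal and removes the idiosyncratic tails.

**Theorem 4.** *Let $r=1$ and let Assumptions 1 and 3 hold. Let the $e_{it}$ be i.i.d. with an arbitrary fixed symmetric law, independent of the factor. Suppose that $\max_i\Lambda_i^2\le C\mu/N$ and $\mu_D\ll\mu\ll NT^{-2/\kappa}$. Fix $\lambda>0$ with $\mathbb E\cos(\lambda e_{it})\ge0.999$. Then the conclusions of Theorem 1 hold for the estimator computed from the data $\sin(\lambda x_{it})$, with $C_0$ fixed and larger than an absolute constant.*

Every sufficiently small $\lambda$ is allowed. Since $\mu_L\ll NT^{-2/\kappa}$, the range of strengths extends into the region of consistency.

## Appendix A. Proofs

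### Proof of Proposition 1

Write $S=S_k$ and $B=Y_S^\top P_k$. Since $B^\top B=P_k^\top(G_{SS}-W_{SS})P_k$,
$$
B^\top B\succeq(d_k-w_k)I_r. \tag{5}
$$

(a) As $m_1>0$, the matrix $Y$ has rank $r$. Choose a set $S_0$ of $r$ dates maximizing $|\det Y_{S_0}|$. By Cramer's rule, each row of $Y$ is a combination of the rows of $Y_{S_0}$ with coefficients in $[-1,1]$. Hence $\|Yv\|_{(1)}\le\sqrt r\|Y_{S_0}v\|$ for all $v$. This gives $d_1\ge m_1^2/r-w_1$, which proves the claim for $k=1$.

Suppose that the claim holds for $k$ and the hypothesis holds up to $2k$. By (5), $\|B^{-1}\|\le5\sqrt r/m_k$. Moreover,
$$
G_{\cdot S}P_k=(Y+\Delta)B,\qquad \Delta=W_{\cdot S}P_kB^{-1}.
$$
For any $S'$ with $|S'|\le2\cdot9^rk$, the union $S\cup S'$ has at most $3\cdot9^rk$ elements. Therefore $\|\Delta_{S'}\|\le w_k\|B^{-1}\|\le m_k/20$. Apply (3) to $(Y+\Delta)v$ for a unit vector $v$, and use $m_k\le m_{2k}$:
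$$
\|Y_{S_{2k}}v\|\ge\tfrac12\left(m_{2k}-\frac{m_k}{20}\right)-\frac{m_k}{20}\ge\tfrac25m_{2k}.
$$
Weyl's inequality gives $d_{2k}\ge\frac4{25}m_{2k}^2-w_{2k}\ge m_{2k}^2/(20r)$.

(b) We have $X_S^\top P_k=UB+Z_S^\top P_k$ and $U^\top Z_S^\top=0$. By (5), $B$ is invertible and $\|B^{-1}\|^2\le2/d_k$. The claim follows from $\tan\Theta=\|Z_S^\top P_kB^{-1}\|$. ∎

### Proof of Theorem 1

Let $\mathcal E_k=\mu T(k/T)^{1-2/\kappa}$ and $g(y)=y^{4/\kappa-1}/\log(ey)$. Then
$$
\frac{\mathcal E_k^2}{N\ell_k}=\frac{\mu^2T}{N}\,g(T/k),\qquad g(y')\ge c\,g(y)\quad\text{for }y'\ge y\ge1. \tag{6}
$$
Fix $\varepsilon>0$ and work on the events of Lemmas 2(b) and 3. Their joint probability is at least $1-\varepsilon-o(1)$, and constants may now depend on $\varepsilon$. Since $Y=F\Lambda^\top U+EU$,
$$
m_k\ge\sqrt{c\,\mathcal E_k}-\sqrt{C_1\ell_k},\qquad k\in\mathcal K. \tag{7}
$$

For a large constant $M$, let $k_0$ be the largest $k\in\mathcal K$ with $\mathcal E_k\ge M\sqrt{N\ell_k}$. It exists eventually, because $\mu/\mu_D\to\infty$. By (6), every $j\in\mathcal K$ with $j\le k_0$ satisfies $\mathcal E_j\ge cM\sqrt{N\ell_j}\ge cM\ell_j$. For large $M$, (7) then gives $m_j^2\ge c\,\mathcal E_j$ for these $j$.

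The quantity $\zeta$ of Lemma 3 is $o(\mu T^{2/\kappa})$, by Assumption 3 and $\kappa<4$. Thus, eventually,
$$
\zeta\le m_1^2/(200r). \tag{8}
$$
For large $M$ we obtain $w_j\le C_1\sqrt{N\ell_j}+\zeta\le m_j^2/(100r)$ for $j\le k_0$. Proposition 1(a) yields $d_{k_0}\ge m_{k_0}^2/(20r)\ge c\,\mathcal E_{k_0}$. In particular, $k_0$ is admissible if $M$ is large enough.

It follows that $d_{\hat k}\ge d_{k_0}\ge10\zeta$ and $d_{\hat k}\ge C_0\sqrt{N\ell_{\hat k}}$. If $C_0\ge4C_1$, then $w_{\hat k}\le d_{\hat k}/2$. Proposition 1(b) and Lemma 3 give
$$
\tan^2\Theta\le CN/\mathcal E_{k_0}.
$$

It remains to bound $\mathcal E_{k_0}$ from below. Put $y=T/(2k_0)$. By maximality of $k_0$, one of three cases occurs.

- If $y<1$, then $\mathcal E_{k_0}/N\ge c\mu T/N\ge cJ$.
- If $y\ge1$ and $\mathcal E_{2k_0}<M\sqrt{N\ell_{2k_0}}$, then $s\,g(y)<M^2$. This implies first $\log(ey)\le C\log(e/s)$, and then $y\le C\{\log(e/s)/s\}^{\kappa/(4-\kappa)}$. Hence $\mathcal E_{k_0}/N\ge cJ$.
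- If $y\ge1$ and $\ell_{2k_0}>N$, then $T>N$ and $y/\log(ey)<T/N$. Hence $y\le C(T/N)\log(eT/N)$ and $\mathcal E_{k_0}/N\ge c\mu/\mu_L$.

This proves the rate. By Lemma 1(a), $J\le C\mu/\mu_L$ when $\mu=O(\mu_L)$, and $J\ge c\mu/\mu_L$ when $\mu\ge\mu_L$. The two consequences follow. ∎

### Proof of Theorem 2

Let $\mathbb E_0$ denote expectation when $X$ is pure noise. Let $\mathcal L_{F,u}$ be the likelihood ratio against pure noise for a given factor path and direction. Let $\mathcal L$ be its average over $(F,u)$. Then
$$
\mathbb E_0[\mathcal L_{F,u}\mathcal L_{F',u'}]=\exp(\mu qF^\top F'),\qquad q=u^\top u'.
$$
For an event $\mathcal A$ determined by $(|z_t|)_{t\in\mathbb Z}$, and independent copies $F,F'$ of the factor, define
$$
\Phi_{\mathcal A}(h)=\mathbb E\big[e^{hF^\top F'}1_{\mathcal A}1_{\mathcal A'}\big]=\mathbb E\Big[\prod_{t=1}^T\cosh(hF_tF_t')\,1_{\mathcal A}1_{\mathcal A'}\Big].
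$$
Here $\mathcal A'$ is the same event for the copy. The equality holds because the signs of the $F_t$ are independent and symmetric given the $|z_t|$. Thus $\Phi_{\mathcal A}$ is nondecreasing in $|h|$.

Now draw $(F',u')$ from the posterior given $X$. Conditionally on $X$, this draw and the truth are i.i.d. Their joint density with $X$, relative to two independent prior draws and pure noise, is $\mathcal L_{F,u}\mathcal L_{F',u'}/\mathcal L$. For any function $p\ge0$ and any $\varepsilon>0$, it follows that
$$
\mathbb E\big[p(q)1_{\mathcal A}1_{\mathcal A'}1\{\mathcal L\ge\varepsilon\}\big]\le\varepsilon^{-1}\mathbb E_\pi\big[p(q)\Phi_{\mathcal A}(\mu q)\big], \tag{9}
$$
where $u,u'$ are independent and uniform under $\pi$. Also, $\mathbb P(\mathcal L<\varepsilon)=\mathbb E_0[\mathcal L1\{\mathcal L<\varepsilon\}]\le\varepsilon$. We use the standard spherical cap bounds
$$
\pi(|q|\ge x)\le2e^{-Nx^2/2},\qquad \pi(|q|\ge x)\le(1-x^2)^{(N-1)/2},\qquad 0\le x\le1.
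$$

Given $q_0\ge MJ$, put $q_i=2^iq_0$. With $D_h$ from Lemma 4, let
$$
\mathcal A=\{D_{\mu q_i}\le Nq_i^2/64\text{ for all }i\ge1\}.
$$
Lemmas 1(b) and 4 and Markov's inequality give $\mathbb P(\mathcal A^c)\le C(J/q_0)^{(4-\kappa)/4}$. For a large constant $M$, they also give $\Phi_{\mathcal A}(\mu q_i)\le\exp(Nq_i^2/16)$. Hence
$$
\mathbb E_\pi\big[\Phi_{\mathcal A}(\mu q)1\{q_{i-1}<|q|\le q_i\}\big]\le2e^{-Nq_i^2/16},\qquad i\ge1. \tag{10}
$$

(a) Take $q_0=M(J+N^{-1/2})$. For any estimated unit vector $\hat u$,
$$
\mathbb E[(\hat u^\top u)^21_{\mathcal A}\mid X]\le\big\|\mathbb E[uu^\top1_{\mathcal A}\mid X]\big\|_F=\mathbb E[q^21_{\mathcal A}1_{\mathcal A'}\mid X]^{1/2}.
$$
Apply Jensen's inequality, then (9) with $p(q)=q^21\{|q|>q_0\}$, and then (10):
$$
\big(\mathbb E[\cos^2\Theta\,1_{\mathcal A}1\{\mathcal L\ge\varepsilon\}]\big)^2\le q_0^2+\frac2\varepsilon\sum_{i\ge1}q_i^2e^{-Nq_i^2/16}\le q_0^2+\frac{C}{\varepsilon N}.
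$$
The excluded events have probability at most $\varepsilon+CM^{-(4-\kappa)/4}$. Markov's inequality proves (a).

(b) Here $J=O(1)$ by Lemma 1(a). Let $h=\mu\max(1,J)$, so that $T\psi(h)\le CN$ by Lemma 1(b). Take instead $\mathcal A=\{D_h\le MN\}$. Lemma 4 gives $\mathbb P(\mathcal A^c)\le C/M$ and $\Phi_{\mathcal A}(\mu)\le e^{(2M+C)N}$.

If $u$ and $u'$ both have squared sine at most $\delta<1/2$ with $\hat u$, then $|q|\ge1-2\delta$. Conditional independence, Jensen's inequality and (9) give
$$
\mathbb P(\sin^2\Theta\le\delta,\ \mathcal A,\ \mathcal L\ge\varepsilon)^2\le\varepsilon^{-1}e^{(2M+C)N}(4\delta)^{(N-1)/2}.
$$
This tends to zero for a sufficiently small $\delta$ depending on $M$. As $\varepsilon$ and $M$ are arbitrary, (b) follows.

(c) Take $q_0=\sqrt{\log T/N}$. Then $J=o(q_0)$ by Lemma 1(a), and $h=\mu q_0=o(T^{-2/\kappa}\log T)$. By Lemmas 4 and 1(b),
$$
\mathbb P(D_h>0)\le\frac{CT\psi(h)}{\log(1/h)}\le C(J/q_0)^{(4-\kappa)/4}\to0.
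$$
Intersect the event used in (10) with $\{D_h=0\}$, and call the result $\mathcal A$. Let $\mathcal L_{\mathcal A}$ be the prior average of $\mathcal L_{F,u}1_{\mathcal A}$. Then $\mathbb E_0\mathcal L_{\mathcal A}=\mathbb P(\mathcal A)\to1$. Lemma 4 and (10) give
$$
\mathbb E_0\mathcal L_{\mathcal A}^2=\mathbb E_\pi\Phi_{\mathcal A}(\mu q)\le\exp(2Th^{1+\kappa/4})+2\sum_{i\ge1}e^{-Nq_i^2/16}\to1,
$$
because $1+\kappa/4>\kappa/2$. Since $\mathbb E_0|\mathcal L-\mathcal L_{\mathcal A}|=\mathbb P(\mathcal A^c)$, we conclude that $\mathbb E_0|\mathcal L-1|\to0$. ∎

*Proof of Remark 3.* Take $\mathcal A=\{\sum_tF_t^4\le(1+\delta)T\,\mathbb EF_t^4\}$ with $\delta>0$ small. Its probability tends to one by ergodicity. The bound $\cosh x\le e^{x^2/2}$ and the Cauchy–Schwarz inequality give $\Phi_{\mathcal A}(\mu q)\le e^{c'Nq^2/2}$ for some $c'<1$. Hence $\mathbb E_\pi[q^2\Phi_{\mathcal A}(\mu q)]\le C/N$. The argument for (a), with $p(q)=q^2$, gives the claim. ∎

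### Proof of Theorem 3

Part (b) follows from Theorem 2(c). Indeed, $\mu_D$ increases with the tail index, so both laws of $X$ approach the law of pure noise. We prove (a) in four steps.

**Reduction to a deterministic threshold.** Divide $f_t$ and $\hat\tau$ by $\sqrt\mu$, which leaves (4) unchanged. Since $G_{tt}=Y_t^2+W_{tt}$, Lemma 3 with $k=1$ shows that, with probability tending to one,
$$
\max_{1\le t\le T}\big|f_t-|F_t|\big|\le C\delta,\qquad \delta=T^{1/\kappa}(\mu_D/\mu)^{1/2}+(\log T)^{3/2}.
$$
By a union bound and Lemma 2(b), $T^{-1/\kappa}\max_t|F_t|$ and its reciprocal are $O_{\mathbb P}(1)$. The same therefore holds for the ratio of $\hat\tau$ to $T^{1/\kappa}\max\{(\mu_D/\mu)^{1/4},T^{-1/8}\}$.

As $\hat\tau$ lies on a deterministic geometric grid, it takes one of boundedly many values with arbitrarily high probability. It is thus enough to treat a deterministic threshold $\tau$ of this order. Then $\delta=o(\tau)$, $\tau\to\infty$ and $n=T\tau^{-\kappa}\to\infty$.

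**Replacement by the true factor.** Write
$$
\mathcal C(\theta)-\mathcal C(\theta_0)=\sum_{t=4}^T\omega_t(\Delta_t^2-2\Delta_t\xi_t),\qquad \Delta_t=\frac{h_t(\theta)-h_t(\theta_0)}{H_t},\quad \xi_t=\frac{f_t^2-h_t(\theta_0)}{H_t}. \tag{11}
$$
Replace $f_t$ by $|F_t|$ at all dates, including $t\le0$. In the norm $(\sum_j\rho^{j-1}y_j^2)^{1/2}$, every vector of lags changes by at most $\delta'=C\delta+O_{\mathbb P}(1)=o_{\mathbb P}(\tau)$.

Only dates with $|F_{t-3}|>\tau/2$ contribute to either version of (11). On these dates the true lag vector has norm at least $\rho\tau/2$. Each ratio $h_t(\theta)/H_t$ is a Rayleigh quotient of an operator of norm at most one. It therefore changes by at most $C\delta'/\tau$, as does $\omega_t$.

For the true factor, $\sigma_t^2=c_0+h_t(\theta_0)$ with $c_0=(1-\alpha-\beta)/(1-\beta)\le1$. Thus $F_t^2/H_t\le2z_t^2$ on these dates, and $f_t^2/H_t$ changes by at most $C(\delta'/\tau)(1+z_t^2)$. Uniformly in $\theta$, the total change in (11) is at most
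$$
C\frac{\delta'}\tau\sum_t1\{|F_{t-3}|>\tau/2\}(1+z_t^2)=o_{\mathbb P}(n).
$$
From now on, all quantities are computed from the true factor.

**The cross term.** We have $\xi_t=\{(z_t^2-1)\sigma_t^2+c_0\}/H_t$ and $\Delta_t=\sum_{j\ge1}c_jF_{t-j}^2/H_t$, where $c_j=ab^{j-1}-\alpha\beta^{j-1}$ and $|c_j|\le\bar b^{j-1}$. The constant $c_0$ contributes $O_{\mathbb P}(n/\tau^2)$. For each $j$, the sum
$$
\sum_t\omega_t(z_t^2-1)\sigma_t^2F_{t-j}^2/H_t^2
$$
has martingale difference terms, does not depend on $\theta$, and has $L_2$-norm at most $C\rho^{1-j}\sqrt n$. Summing over $j$ and using $\bar b<\rho$ gives $\sup_\theta|\sum_t\omega_t\Delta_t\xi_t|=o_{\mathbb P}(n)$.

**Identification.** Let $\mathcal B_t=\{|F_{t-3}|>2\tau,\ H_{t-2}\le M\tau^2\}\in\mathcal F_{t-3}$. A union bound over the lags gives
$$
\mathbb P(H_t>y)\le\sum_{j\ge1}\mathbb P\big(F_{t-j}^2>(1-\sqrt\rho)\rho^{-(j-1)/2}y\big)\le Cy^{-\kappa/2}.
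$$
By Lemma 2(a) and Markov's inequality, at least $cn$ of the events $\mathcal B_t$ occur, except with probability $CM^{-\kappa/2}+o(1)$.

On $\mathcal B_t$ we have $\omega_t=1$ and $\sigma_{t-2}^2\ge4\alpha\tau^2$. Dividing the numerator and denominator of $\Delta_t$ by $\sigma_{t-2}^2$ gives
$$
|\Delta_t|\ge\frac{\big|c_1z_{t-1}^2(x+\beta+\alpha z_{t-2}^2)+c_2z_{t-2}^2+y\big|}{C_M(1+z_{t-1}^2)(1+z_{t-2}^2)}.
$$
Here $x=(1-\phi)/\sigma_{t-2}^2\in[0,1]$ and $y=\sum_{j\ge3}c_jF_{t-j}^2/\sigma_{t-2}^2\in[-M/\alpha,M/\alpha]$ are $\mathcal F_{t-3}$-measurable.

The conditional mean square of the right side is a continuous function of $(\theta,x,y)$. The variable $z_t^2$ is nondegenerate, since otherwise $F_t$ would be bounded. Hence this function can vanish only if $c_1=c_2=0$, that is, if $\theta=\theta_0$. By compactness, $\mathbb E[\Delta_t^2\mid\mathcal F_{t-3}]\ge c(M,\varepsilon)>0$ on $\mathcal B_t$ whenever $\|\theta-\theta_0\|\ge\varepsilon$.

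For fixed $\theta$, the sum $\sum_t\omega_t(\Delta_t^2-\mathbb E[\Delta_t^2\mid\mathcal F_{t-3}])$ has variance $O(n)$, because terms two or more dates apart are uncorrelated. Moreover, $\Delta_t^2$ is Lipschitz in $\theta$ with a deterministic constant, and $\sum_t\omega_t=O_{\mathbb P}(n)$. A finite net shows that the sum is $o_{\mathbb P}(n)$ uniformly in $\theta$.

Therefore (11) is positive on all of $\{\|\theta-\theta_0\|\ge\varepsilon\}$, except with probability $CM^{-\kappa/2}+o(1)$. Letting $M\to\infty$ completes the proof. ∎

### Proof of Theorem 4

Put $\varphi=\mathbb E\cos(\lambda e_{it})$, $v=\mathbb E\sin^2(\lambda e_{it})$ and $y_{it}=\lambda\Lambda_iF_t$. By symmetry, the conditional mean of $\sin(\lambda x_{it})$ given the factor is $\varphi\sin y_{it}$. The transformed data matrix is therefore
$$
\varphi\lambda F\Lambda^\top+R+\widetilde E,\qquad |R_{ti}|\le|y_{it}|^3.
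$$
Given the factor, $\widetilde E$ has independent centered entries bounded by two. Their variances are $v+\sin^2y_{it}\{\mathrm{Var}\cos(\lambda e_{it})-v\}$, which differ from $v$ by at most $2(1-\varphi)y_{it}^2$.

Let $m^2=\varphi^2\lambda^2\mu\max_tF_t^2$, which has exact order $\mu T^{2/\kappa}$ in probability. Then
$$
\big\|\mathbb E[\widetilde E\widetilde E^\top\mid F]-NvI_T\big\|\le2(1-\varphi)\varphi^{-2}m^2\le m^2/400.
$$
Truncating at a large multiple of $T^{1/\kappa}$ gives $\sum_tF_t^6=O_{\mathbb P}(T^{6/\kappa})$. Hence $\|R\|_F^2\le C\mu^3N^{-2}\sum_tF_t^6=o_{\mathbb P}(m^2)$, which is also $o_{\mathbb P}(N)$.

Apply the net argument of Lemma 3 to $\widetilde E$, conditionally on the factor. Apply it also with $R(I-UU^\top)$ in place of the projector. That quadratic form has trace, spectral norm and Frobenius norm at most $\|R\|_F^2$. Uniformly over the sets in the lemma, we obtain
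$$
\|R(I-UU^\top)\widetilde E_S^\top\|\le C\|R\|_F\sqrt{\ell_k}\le\|R\|_F^2+C\ell_k.
$$
The bound (13) holds with $\gamma(h)=Nv1\{h=0\}$ and $\lambda^2\mu$ in place of $\|\Lambda\|^2$. Indeed, the conditional mean of row $t$ has squared norm at most $\lambda^2\mu F_t^2$, and its total conditional variance differs from $Nv$ by at most the same amount.

Consequently, the conclusions of Lemma 3 hold for the transformed data with two changes. The bound on the noise in $Y_S$ increases by $\|R\|_F=o_{\mathbb P}(m)$, and $\zeta$ becomes $\{1/400+o_{\mathbb P}(1)\}m^2$. Since $m_1=m\{1+o_{\mathbb P}(1)\}$, both (7) and (8) remain valid. The rest of the proof of Theorem 1 is unchanged. ∎

## Appendix B. Auxiliary lemmas

Define $\psi(h)=h^{\kappa/2}\{\log(e/h)\}^{1-\kappa/2}$ for $0<h\le1$, and $\psi(h)=h$ for $h>1$.

**Lemma 1.** *(a) The ratio $J/\mu$ is nondecreasing in $\mu$. If $\mu\asymp\mu_L$, then $J\asymp1$. If $\mu=\mu_D$, then $J\asymp\sqrt{\log T/N}$.*

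*(b) For all $q\ge J$, $T\psi(\mu q)\le CNq^2(J/q)^{(4-\kappa)/4}$.*

*Proof.* (a) The function $s/\log(e/s)$ increases on $(0,1]$. Let $\mu\asymp\mu_L$. If $T<N$, then $s\asymp1$ and $J\asymp1$. Otherwise put $y=(T/N)\log(eT/N)$. Then $\log(e/s)\asymp\log(eT/N)$, $s/\log(e/s)\asymp y^{1-4/\kappa}$ and $\mu T/N\asymp y^{1-2/\kappa}$, so again $J\asymp1$. For $\mu=\mu_D$, substitute $s/\log(e/s)\asymp T^{1-4/\kappa}$.

(b) Let $\chi(h)=\psi(h)/h^2$, so that $T\psi(\mu q)/(Nq^2)=(\mu^2T/N)\chi(\mu q)$. We claim that this is at most one at $q=J$. If $s=1$, it equals one. If $s<1$, then $\mu J=s^{2/(4-\kappa)}\{\log(e/s)\}^{-(\kappa-2)/(4-\kappa)}\le s$, and substitution gives $\chi(\mu J)\le1/s$. Finally, for $x\ge1$,
$$
\chi(xh)/\chi(h)\le x^{\kappa/2-2}(1+\log x)\le Cx^{-(4-\kappa)/4}.\qquad∎
$$

**Lemma 2.** *Under Assumption 1:*

*(a) For $x\ge1$, the $j$-th factor exceeds $x$ in absolute value on at least $cTx^{-\kappa_j}$ dates, except with probability $Cx^{\kappa_j}/T$.*

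*(b) For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for large $T$ and with probability at least $1-\varepsilon$, $\|Fv\|_{(k)}^2\ge c_\varepsilon k(T/k)^{2/\kappa}$ for all $k\le T$ and all unit $v\in\mathbb R^r$.*

*Proof.* (a) Let $g_t=\min\{1,(F_t^2/x^2-1)_+\}$. Then $g_t\le1\{|F_t|>x\}$ and $\mathbb Eg_t\asymp x^{-\kappa_j}$. Restart the recursion from an independent stationary copy $\sigma_1^{*2}$ of $\sigma_1^2$, keeping $z_1,z_2,\dots$. For $h\ge1$, the resulting $F_h^*$ has the law of $F_h$, is independent of $\mathcal F_0$, and satisfies
$$
|F_h^2-F_h^{*2}|=z_h^2A(z_1)\cdots A(z_{h-1})\,|\sigma_1^2-\sigma_1^{*2}|.
$$
By Assumption 1(ii),
$$
|\mathrm{Cov}(g_0,g_h)|\le\phi^{h-1}x^{-2}\,\mathbb E[g_0(\sigma_1^2+1)]\le C\phi^{h-1}x^{-\kappa_j}.
$$
Thus $\mathrm{Var}(\sum_tg_t)\le CTx^{-\kappa_j}$, and Chebyshev's inequality applies.

(b) Call one of the dates in (a) clean if every other factor is at most $x/(2r)$ in absolute value. Given the $j$-th factor, each date fails to be clean with probability at most $Cx^{-2}$. By Markov's inequality, at least half are clean, except with probability $Cx^{-2}$.

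Apply this for every $j$ and every power of two $x$ with $x\ge M$ and $Tx^{-\kappa_j}\ge M$. The failure probabilities sum to at most $C/M$, which is below $\varepsilon$ for large $M$.

A unit vector $v$ has $|v_j|\ge r^{-1/2}$ for some $j$. On the clean dates of that factor, $|v^\top F_t|\ge x/(2\sqrt r)$. Therefore $\|Fv\|_{(k)}^2\ge cx^2\min\{k,Tx^{-\kappa_j}\}$. Choose an allowed $x$ within a factor, depending only on $M$, of $(T/k)^{1/\kappa_j}$, and use $\kappa_j\le\kappa$. ∎

**Lemma 3.** *Under Assumptions 1–3, let $\zeta=\|\Lambda\|^2(\log T)^3$. There is $C_1$, depending only on $K$ and $r$, such that with probability tending to one, for all $k\in\mathcal K$ and $|S|\le3\cdot9^rk$,*
$$
\|Z_S\|^2\le C_1N,\qquad \|E_SU\|^2\le C_1\ell_k,\qquad \|W_{SS}\|\le C_1\sqrt{N\ell_k}+\zeta.
$$

*Proof.* The Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) states that, for deterministic $\Omega$ and $x>0$,
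$$
\mathbb P\big(|\eta^\top\Omega\eta-\mathbb E\eta^\top\Omega\eta|>C(\|\Omega\|_F\sqrt x+\|\Omega\|x)\big)\le2e^{-x}, \tag{12}
$$
where $C$ depends only on $K$. Let $\Pi$ be an orthogonal projector of rank $p$, and let $v\in\mathbb R^T$ be a unit vector. Then $\|\Pi E^\top v\|^2$ is such a form, with $\|\Omega\|\le K^2$, rank at most $p$ and mean at most $Cp$.

Take a $1/4$-net of the unit vectors on every support of size $\min\{3\cdot9^rk,T\}$. There are at most $e^{C\ell_k}$ points in total. Apply (12) with $x$ a large multiple of $\ell_k$, for $\Pi=I$ and $\Pi=UU^\top$. With $\Gamma=\mathbb E[EE^\top]$, and using $\ell_k\le N$, we obtain
$$
\|(EE^\top-\Gamma)_{SS}\|\le C\sqrt{N\ell_k},\qquad \|E_SU\|^2\le C\ell_k.
$$
The failure probability is at most $4\sum_{k\in\mathcal K}e^{-\ell_k}=o(1)$. Since $\|\Gamma\|\le CN$ and $Z=E(I-UU^\top)$, the first two claims follow.

For the third, write
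$$
W=(EE^\top-\Gamma)-EUU^\top E^\top+(\Gamma-\widehat\Gamma).
$$
For $h\le(\log T)^2$, the purely idiosyncratic part of $\widehat\gamma(h)$ is a quadratic form with mean $\gamma(h)$ and $\|\Omega\|_F\le C\sqrt{N/T}$. By the Cauchy–Schwarz inequality, the common and mixed parts have expected absolute values at most $C\|\Lambda\|^2$ and $C\|\Lambda\|$. Thus
$$
\mathbb E|\widehat\gamma(h)-\gamma(h)|\le C\big(\sqrt{N/T}+1+\|\Lambda\|^2\big). \tag{13}
$$
The values $|\gamma(h)|$ for $h>(\log T)^2$ sum to $o(1)$. Since $\|\widehat\Gamma-\Gamma\|\le2\sum_{h\ge0}|\widehat\gamma(h)-\gamma(h)|$, we get $\|\widehat\Gamma-\Gamma\|=o_{\mathbb P}(\sqrt N+\zeta)$. ∎

**Lemma 4.** *Let $r=1$ and let Assumption 1 hold. For each $h>0$ there is a variable $D_h\ge0$, determined by $(|z_t|)_{t\in\mathbb Z}$, such that $\mathbb ED_h\le CT\psi(h)$ and, for two independent copies of the process,*
$$
\mathbb E\Big[e^{-D_h-D_h'}\prod_{t=1}^T\cosh(hF_tF_t')\Big]\le e^{CT\psi(h)}.
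$$
*There is $h_0\in(0,1)$ such that, for $h\le h_0$, the right side can be replaced by $\exp(2Th^{1+\kappa/4})$, and $D_h$ is either zero or at least $c\log(1/h)$.*

*Proof.* Fix a small $h_0$. For $h>h_0$, take $D_h=h\sum_tF_t^2/2$ and use $\cosh x\le e^{|x|}$.

For $h\le h_0$, put $L=\frac{4-\kappa}{8}\log(1/h)$. Choose an integer $n\asymp\log(1/h)$ with $\phi^n\le h^2$. Split the dates into consecutive blocks $I_1,I_2,\dots$ of length $n$, the last possibly shorter, and let $I_0=\{1-n,\dots,0\}$. Let $Q_j=\sum_{t\in I_j}F_t^2$, and let $v_j$ be the value of $\sigma_t^2$ at the first date of $I_{j-1}$. Define
$$
D_h=\sum_{j\ge1}\Big(hQ_j1\{hQ_j>L\}+L\,1\{v_j>h^{-2}\}\Big).
$$
This variable is zero or at least $L$.

**The mean.** By Markov's inequality, the second terms contribute at most $TLh^2\le CT\psi(h)$. For the first terms, put $y=L/h$ and $\xi_t=F_t^2+\sigma_{t+1}^2$. Let $Q_{j,t}$ be the part of $Q_j$ from date $t$ onward. The dates with $Q_{j,t}\le y/2$ form a final segment of the block and contribute at most $y/2$ to $Q_j$. Hence
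$$
Q_j1\{Q_j>y\}\le2\sum_{t\in I_j}F_t^21\{Q_{j,t}>y/2\}.
$$
Recursion (2) gives $\mathbb E[Q_{j,t}\mid\mathcal F_t]\le C\xi_t+n$. The conditional Markov inequality and $1<\kappa/2<2$ then yield
$$
\mathbb E[F_t^21\{Q_{j,t}>y/2\}]\le C\,\mathbb E[\xi_t\min(1,\xi_t/y)]+2n/y\le Cy^{1-\kappa/2}+Ch.
$$
Multiplying by $h$ and summing over the dates gives $\mathbb ED_h\le CT\psi(h)$.

**The exponential moment.** Let $V_j=\sum_{t\in I_j}\log\cosh(hF_tF_t')$ and
$$
\widetilde V_j=V_j\,1\{V_j\le L,\ v_j\le h^{-2},\ v_j'\le h^{-2}\}.
$$
Since $V_j\le h\max(Q_j,Q_j')$, we have $\sum_jV_j\le D_h+D_h'+\sum_j\widetilde V_j$.

Let $\mathcal G_j$ be generated by the innovations of both copies before $I_{j-1}$. Then $v_j$, $v_j'$ and $\widetilde V_{j-2},\widetilde V_{j-4},\dots$ are $\mathcal G_j$-measurable. If $v_j\le h^{-2}$, then $\mathbb E[F_t^2\mid\mathcal G_j]\le1+\phi^nv_j\le2$ for $t\in I_j$, and likewise for the copy. The bound $\log\cosh x\le x^2/2$ gives $\mathbb E[\widetilde V_j\mid\mathcal G_j]\le2h^2|I_j|$.

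As $e^{2x}\le1+2xe^{2L}$ on $[0,L]$ and $h^2e^{2L}=h^{1+\kappa/4}$,
$$
\mathbb E[e^{2\widetilde V_j}\mid\mathcal G_j]\le\exp(4|I_j|h^{1+\kappa/4}).
$$
Iterate this bound over the odd and the even blocks separately, and combine the two by the Cauchy–Schwarz inequality. The result is $\mathbb E\exp(\sum_j\widetilde V_j)\le\exp(2Th^{1+\kappa/4})$. Finally, $h^{1+\kappa/4}\le C\psi(h)$ because $\kappa<4$. ∎
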